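# Sparse Solutions of Constrained $L_p$-$L_q$ Problems Beyond the Polyhedral Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $\|x\|_p^p$ subject to $\|Ax-b\|_q\le\sigma$, where $0\le p<1$. For $q\in\{1,\infty\}$, Yang, Chen and Xiang proved that, for small $p>0$, the optimal solutions form a fixed finite set of sparsest feasible points. We extend their theorem to every $1<q<\infty$, with no condition on $A$. For small $p$, the solution set consists of finitely many analytic branches of sparsest points with fixed signs, and we determine exactly when these branches are constant. Under strict feasibility, we give an explicit threshold for $p$ below which all solutions are sparsest. It is optimal in the worst case up to a factor depending only on $q$. Below a larger threshold, every solution has at most one superfluous nonzero entry. We also show that the solution set is finite for all $0<p<1$ when $q=2$, which answers a question of Yang, Chen and Xiang. For other $q$, it is finite for all but finitely many $p$, and an exception occurs at $(p,q)=(\frac12,3)$.

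## 1. Introduction

This paper concerns the constrained $L_p$-$L_q$ problem
$$
\min_{x\in\mathbb R^n}\ \|x\|_p^p:=\sum_{i=1}^n|x_i|^p\qquad\text{s.t.}\qquad \|Ax-b\|_q\le\sigma, \tag{1.1}
$$
with $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $\sigma\ge0$ and $0\le p<1$. For $p=0$, the objective is the number $\|x\|_0$ of nonzero entries. We always suppose that (1.1) is feasible and that $\|b\|_q>\sigma$. Its solution set, which is nonempty, is denoted by $\mathrm{SOL}(p)$. The optimal value for $p=0$ is denoted by $s$.

Problem (1.1) with $p>0$ is a standard substitute for the problem with $p=0$. Under restricted isometry conditions, its solutions approximate an underlying sparse vector [8]. Without conditions on $A$, the inclusion $\mathrm{SOL}(p)\subseteq\mathrm{SOL}(0)$ for small $p$ has been studied over bounded polyhedra by Fung and Mangasarian [9], over affine sets by Peng, Yue and Li [12], and over finite unions of polytopes by You, Huang and Wang [14]. Exactness results for Lipschitz surrogates of $\|\cdot\|_0$ can be found in [10].

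The closest work is that of Yang, Chen and Xiang [13]. For $q\in\{1,\infty\}$, they show that $\mathrm{SOL}(p)$ is finite for $0<p<1$. Their main result [13, Theorem 2.2 and Remark 2.3] says that, for all small $p>0$, this set is contained in $\mathrm{SOL}(0)$ and does not depend on $p$. The proof rests on the finiteness of the set of extreme points of a polyhedron, so it does not cover the most common choice $q=2$. For that choice, even the finiteness of $\mathrm{SOL}(p)$ is left open in [13, Remark 2.2].

We treat all the remaining values $1<q<\infty$ and obtain the following results, again for an arbitrary matrix $A$.

(i) Suppose that (1.1) is strictly feasible. Let $r=\max\{q,\frac q{q-1}\}$ and $\Lambda=2r(s+r)\ln K$, where $K$ is the condition number in (2.2). For $0<p\le1/\Lambda$, every $x\in\mathrm{SOL}(p)$ satisfies $\|x\|_0\le s+1$. Moreover, $\mathrm{SOL}(p)\subseteq\mathrm{SOL}(0)$ whenever
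$$0<p\Lambda\le\gamma^p,$$
where $\gamma$ is the smallest relative margin by which a support of size $s$ fails to be feasible. This range of $p$ is optimal in the worst case up to a factor depending only on $q$, and asymptotically exact as $\gamma\to0$.

(ii) For $q=2$, the set $\mathrm{SOL}(p)$ is finite for all $0<p<1$. For general $q$, it is finite unless $p$ lies in a finite set depending only on $(m,n,q)$. This exceptional set can be nonempty.

(iii) For all small $p>0$, $\mathrm{SOL}(p)=\{x^1(p),\dots,x^N(p)\}\subseteq\mathrm{SOL}(0)$, where the maps $x^j$ are analytic and have constant sign vectors. We characterize the instances for which this set is independent of $p$.

Section 2 proves (i), and Section 3 proves (ii) and (iii). Each contains examples showing the limits of the results. Section 4 concludes, and two supporting lemmas are proved in the appendices.

**Notation and Preliminaries.** Unless stated otherwise, $1<q<\infty$. For $J\subseteq\{1,\dots,n\}$, let $A_J$ be the corresponding column submatrix, and put
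$$d_J:=\min_z\|A_Jz-b\|_q,\qquad d:=d_{\{1,\dots,n\}}\le\sigma .$$
We use the following published results.

**(F1)** If $x\in\mathrm{SOL}(p)$ and $0\le p<1$, then $A_{\mathrm{supp}(x)}$ has full column rank. If also $p>0$, then $\|Ax-b\|_q=\sigma$ [13, Theorem 2.1].

**(F2)** Let $q_-=\min\{q,2\}$ and $q_+=\max\{q,2\}$. The inequalities of Clarkson [6] and of Ball, Carlen and Lieb [2] state that
$$\tfrac12\big(\|u+v\|_q^{q_-}+\|u-v\|_q^{q_-}\big)\le\|u\|_q^{q_-}+(q_+-1)\|v\|_q^{q_-},\tag{1.2}$$
$$\tfrac12\big(\|u+v\|_q^{q_+}+\|u-v\|_q^{q_+}\big)\ge\|u\|_q^{q_+}+(q_--1)\|v\|_q^{q_+}.\tag{1.3}$$
With $r$ as in (i), note that $2\le q_+\le r$ and $1/(q_--1)\le r-1$.

**(F3)** The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal and admits analytic cell decomposition [7]. The word *definable* refers to this structure. It applies to every set described by a first-order formula in polynomials and the function $(t,p)\mapsto|t|^p$. In particular, a definable subset of $\mathbb R$ is a finite union of points and intervals, and a bounded definable function of one variable has one-sided limits.

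**(F4)** Let $f_1,\dots,f_k$, $k\ge1$, be real analytic functions on $(-1,1)$ that vanish at $0$ and are linearly independent over $\mathbb Q$. Then $\mathbb R(f_1,\dots,f_k,e^{f_1},\dots,e^{f_k})$ has transcendence degree at least $k+1$ over $\mathbb R$ (Ax [1, Theorem 3]).

## 2. Sparsity of solutions of problem (1.1)

This section bounds the number of nonzero entries of an optimal solution. We begin with the first-order condition. Let $\varphi(x):=\frac1q\|Ax-b\|_q^q$, which is convex and continuously differentiable.

**Lemma 2.1.** *Let $0<p<1$, $x\in\mathrm{SOL}(p)$ and $J=\mathrm{supp}(x)$. There is a $\theta\in\mathbb R$ such that*
$$[\nabla\varphi(x)]_i=\theta\,\mathrm{sgn}(x_i)|x_i|^{p-1},\qquad i\in J.\tag{2.1}$$
*Moreover, $\theta=0$ if and only if $d_J=\sigma$. In that case, $x$ is the only feasible point supported in $J$.*

**Proof.** By (F1), $\varphi$ is strictly convex on the vectors supported in $J$, and $\varphi(x)=\sigma^q/q$. Hence $[\nabla\varphi(x)]_J=0$ if and only if $d_J=\sigma$, and then $x$ is the unique minimizer of $\varphi$ among these vectors. If $[\nabla\varphi(x)]_J\neq0$, the Lagrange multiplier rule gives (2.1) with $\theta\ne0$. $\square$

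If $\sigma=d$, strict convexity of the norm shows that the feasible set is $\{x:Ax=b^\circ\}$, where $b^\circ\ne0$ is the best approximation of $b$ in the range of $A$. This case is covered by [13, Theorem 2.2] with zero noise. *For the rest of this section, we assume that $\sigma>d$.*

Let $a$ be the largest $L_q$-norm of a column of $A$. Let $\mu$ be the largest number with the following two properties:

- (a) every $v$ in the range of $A$ can be written as $v=Ah$ with $\mu\|h\|_1\le\|v\|_q$;
- (b) $\mu\|z\|_1\le\|A_Jz\|_q$ for all $z$, whenever $|J|=s$ and $d_J\le\sigma$.

The sets $J$ in (b) are the supports of the sparsest solutions, so (F1) gives $\mu>0$. Clearly $\mu\le a$. Define
$$K:=12r\,\frac a\mu\,\frac{\|b\|_q}{\sigma-d},\qquad \Lambda:=2r(s+r)\ln K,\tag{2.2}$$
$$\gamma:=\min\Big\{\frac{d_J-\sigma}{\|b\|_q}\ :\ |J|=s,\ d_J>\sigma\Big\}\in(0,1],\tag{2.3}$$
with $\gamma:=1$ if no such $J$ exists.

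Multiplying $A$, or the pair $(b,\sigma)$, by a positive number rescales all solutions and leaves $K$, $\Lambda$ and $\gamma$ unchanged. In the next two lemmas we therefore normalize
$$a=\|b\|_q=1.\tag{2.4}$$
Then $\sigma<1$ and $K\ge12r/\mu\ge24$.

For regularized least squares, Chen, Xu and Ye [4] bounded the nonzero entries of a minimizer away from zero. Our key lemma gives such a bound for problem (1.1), for all entries but one. The proof replaces two small entries by a single new one.

**Lemma 2.2.** *Assume (2.4). Let $0<p\le\frac12$ and $x\in\mathrm{SOL}(p)$. Then at most one nonzero entry of $x$ has absolute value less than $L:=K^{1-r}/6$.*

**Proof.** We may suppose that $\|x\|_0\ge2$. After permuting columns and changing their signs, let $0<x_1\le x_2$ be the two nonzero entries of smallest absolute value. Put $u=(Ax-b)/\sigma$, so that $\|u\|_q=1$, and let $w$ be the gradient of $\|\cdot\|_q$ at $u$. Set $g=A^\top w$ and $G=\|g\|_\infty$. Since $w$ has dual norm one, $G\le1$.

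We first bound $G$ from below. Choose $z$ with $\|Az-b\|_q=d$. Then $\|A(z-x)\|_q\le2\sigma$, so (a) gives an $h^0$ with $Ah^0=A(z-x)$ and $\|h^0\|_1\le2\sigma/\mu$. By convexity, $d\ge\sigma+\langle g,h^0\rangle\ge\sigma-2\sigma G/\mu$. Thus
$$G\ge\frac{\mu(\sigma-d)}{2\sigma}=\frac{6r}{\sigma K}.\tag{2.5}$$

Next, choose $k$ with $|g_k|=G$, and define
$$t=(\sqrt{x_1}+\sqrt{x_2})^2,\qquad h=-x_1e_1-x_2e_2-t\,\mathrm{sgn}(g_k)e_k,$$
where the $e_i$ are the coordinate vectors. Since $2p\le1$, we have $t^p\le x_1^p+x_2^p$. Subadditivity of $|\cdot|^p$ then gives $\|x+h\|_p^p\le\|x\|_p^p$, whatever the index $k$ is. It follows that
$$\|A(x+h)-b\|_q\ge\sigma,\tag{2.6}$$
because otherwise $x+h$ would be an optimal solution violating (F1).

The vector $g$ is a positive multiple of $\nabla\varphi(x)$. By (2.1), $|g_2|=|g_1|(x_1/x_2)^{1-p}\le G\sqrt{x_1/x_2}$. Therefore
$$\langle g,h\rangle\le G\big(x_1+\sqrt{x_1x_2}-t\big)\le-Gx_2,\qquad\|Ah\|_q\le\|h\|_1\le6x_2.\tag{2.7}$$

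For any $v$, the power mean inequality and (1.2) give
$$\|u+v\|_q+\|u-v\|_q\le2\big(1+(q_+-1)\|v\|_q^{q_-}\big)^{1/q_-}\le2+r\|v\|_q^{q_-},$$
where the last step uses concavity and $2(q_+-1)/q_-\le r$. Since $\|u-v\|_q\ge1-\langle w,v\rangle$, we obtain
$$\|u+v\|_q\le1+\langle w,v\rangle+r\|v\|_q^{q_-}.$$
Take $v=Ah/\sigma$ and put $\tau=6x_2/\sigma$. Then (2.6) and (2.7) yield $G\tau/6\le r\tau^{q_-}$. Using $G/(6r)\le1$ and (2.5), we get
$$\tau\ge\Big(\frac G{6r}\Big)^{1/(q_--1)}\ge\Big(\frac G{6r}\Big)^{r-1}\ge(\sigma K)^{1-r}.$$
Hence $x_2\ge\sigma^{2-r}L\ge L$. $\square$

We also need an error bound that remains valid when a coordinate subspace merely touches the feasible set.

**Lemma 2.3.** *Assume (2.4). Let $|J|=s$, $d_J\le\sigma$ and $0<\varepsilon\le1$. If $x$ is supported in $J$ and $\|Ax-b\|_q\le\sigma+\varepsilon$, then there is a feasible $y$ supported in $J$ with $\|y-x\|_1\le K\varepsilon^{1/r}/3$.*

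**Proof.** We may suppose that $x$ is infeasible. Let $y$ be the first feasible point on a segment from $x$ to a feasible point supported in $J$. Put $u=\frac12A(x+y)-b$ and $v=\frac12A(x-y)$. Then $\|u\|_q\ge\sigma$, $\|u-v\|_q\le\sigma$ and $\|u+v\|_q\le\sigma+\varepsilon\le2$. By (1.3) and the mean value theorem,
$$(q_--1)\|v\|_q^{q_+}\le\tfrac12\big((\sigma+\varepsilon)^{q_+}-\sigma^{q_+}\big)\le\tfrac14\,q_+2^{q_+}\varepsilon .$$
Since $q_+/(4(q_--1))\le r$, we have $\|v\|_q\le2(r\varepsilon)^{1/q_+}\le2r\varepsilon^{1/r}$. Property (b) now gives $\|y-x\|_1\le4r\varepsilon^{1/r}/\mu\le K\varepsilon^{1/r}/3$. $\square$

We can now prove the first main result.

**Theorem 2.1.** *Let $1<q<\infty$ and $\sigma>d$.*

*(i) If $0<p\le\frac12$, then $\|x\|_0<1+sK^{rp}$ for every $x\in\mathrm{SOL}(p)$.*

*(ii) If $0<p\le1/\Lambda$, then $\|x\|_0\le s+1$ for every $x\in\mathrm{SOL}(p)$. In the case of equality, the index set $J$ of the $s$ entries of $x$ of largest absolute value satisfies*
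$$0<d_J-\sigma<\|b\|_q\,(p\Lambda)^{1/p}.\tag{2.8}$$

*(iii) Let $p^*$ be the unique root of $p\Lambda=\gamma^p$ in $(0,1/\Lambda]$. Then $\mathrm{SOL}(p)\subseteq\mathrm{SOL}(0)$ for all $0<p\le p^*$.*

**Proof.** We may assume (2.4). Let $x\in\mathrm{SOL}(p)$, let $\varepsilon$ be the smallest absolute value of a nonzero entry of $x$, and put $\delta=\varepsilon/L$.

*Statement (i).* By (b), any $y\in\mathrm{SOL}(0)$ satisfies $\|y\|_\infty\le(1+\sigma)/\mu\le K/6=LK^r$. Hence $\|x\|_p^p\le sL^pK^{rp}$. Combining this with Lemma 2.2 gives
$$\|x\|_0-1+\delta^p\le sK^{rp},\tag{2.9}$$
which proves (i).

*Statement (ii).* The assumption implies $p\le1/(2r)$ and $rp\ln K\le1$. Since $e^t\le1+2t$ on $[0,1]$, the right side of (2.9) is at most $s+2rsp\ln K<s+1$. Thus $\|x\|_0\le s+1$.

Suppose that $\|x\|_0=s+1$. Then (2.9) gives
$$\delta^p\le2rsp\ln K<p\Lambda\le1,\tag{2.10}$$
so $\varepsilon<\delta<(p\Lambda)^{1/p}\le1$. Let $x'$ be obtained from $x$ by setting the entry of absolute value $\varepsilon$ to zero. Its support is $J$, and $\|Ax'-b\|_q\le\sigma+\varepsilon$. This proves the upper bound in (2.8).

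To prove the lower bound, suppose that $d_J\le\sigma$. Let $y$ be the point given by Lemma 2.3 for $x'$. For $i\in J$ we have $|x_i|\ge L$, so concavity gives $|y_i|^p\le|x_i|^p+pL^{p-1}|y_i-x_i|$. By the optimality of $x$,
$$\varepsilon^p\le\|y\|_p^p-\|x'\|_p^p\le\tfrac13\,pL^{p-1}K\varepsilon^{1/r}.$$
Dividing by $L^p$, and using $\varepsilon<\delta<1$ and $p\le1/(2r)$, we obtain
$$\delta^{1/(2r)}\le\delta^p\le2pK^r\varepsilon^{1/r}\le K^r\delta^{1/r}.$$
Hence $\delta\ge K^{-2r^2}$, and so $\delta^p>1-2r^2p\ln K$. Together with the first inequality in (2.10), this gives $p\Lambda>1$, a contradiction.

*Statement (iii).* The function $p\Lambda-\gamma^p$ is strictly increasing, negative at $0$ and nonnegative at $1/\Lambda$, so $p^*$ is well defined. For $p\le p^*$ we have $(p\Lambda)^{1/p}\le\gamma$, and (2.8) would contradict (2.3). Therefore $\|x\|_0=s$. $\square$

**Remark 2.1 (The size of $p^*$).** Let $\Gamma=\ln(1/\gamma)$. From $p^*\Lambda=e^{-p^*\Gamma}\ge1-p^*\Gamma$ we get $p^*\ge1/(\Lambda+\Gamma)$. Moreover, $p^*\Gamma e^{p^*\Gamma}=\Gamma/\Lambda$. Consequently,
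$$p^*\sim\frac{\ln\ln(1/\gamma)}{\ln(1/\gamma)}\qquad\text{as }\gamma\to0\text{ with }\Lambda\text{ bounded}.\tag{2.11}$$

We end the section with two examples. The first shows that Theorem 2.1(iii) is sharp.

**Example 2.1.** Let $s\ge1$, $R\ge(s+1)^2$, $M=2R+1$ and $0<\varepsilon\le\frac14$. Put $c=(1,\dots,1,\frac12+\varepsilon)\in\mathbb R^{s+1}$. Write $x=(u,z)\in\mathbb R^{s+1}\times\mathbb R^s$, let $\bar z$ be the mean of the entries of $z$, and define
$$Ax=\Big(u+\frac{\bar z}Mc,\ \ z-\bar z\mathbf 1\Big),\qquad b=(c,0),\qquad\sigma=\tfrac12 .$$

Let $J_1$ index $u_1,\dots,u_s$, and let $J_2$ index $z$. If $x$ has a zero entry in both $J_1$ and $J_2$, then $Ax-b$ contains the entries $\bar z/M-1$ and $-\bar z$. Its norm is then at least $M/(M+1)>\frac34$. Also $d_{J_1}=\frac12+\varepsilon$ and $d_{J_2}=0$. Thus the optimal sparsity is $s$, it is attained only on $J_2$, and $\gamma=\varepsilon/\|b\|_q$.

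A sparsest solution has $\bar z\ge M/2$ and $|z_j-\bar z|\le\frac12$, so $z_j\ge R$ for all $j$. Its objective value is therefore at least $sR^p$. On the other hand, the point $u=(1,\dots,1,\varepsilon)$, $z=0$ is feasible, with value $s+\varepsilon^p$. Since $\|b\|_q\le s+1\le\sqrt R$ and $R^{p/2}-R^{-p/2}>p\ln R$, we have
$$\gamma^p\le ps\ln R\ \Longrightarrow\ \varepsilon^p<s(R^p-1)\ \Longrightarrow\ \mathrm{SOL}(p)\cap\mathrm{SOL}(0)=\emptyset.\tag{2.12}$$

We next bound $\Lambda$. Here $d=0$ and $a\le3$. Every $v$ in the range of $A$ satisfies $Av=v$, and $|z_j|\le(M+1)\|A(0,z)\|_q$ for all $z$ and $j$. Hence $\mu\ge1/(s(M+1))$ and $K\le144rR^2$. It follows that $\Lambda\le C_q\,s\ln R$ for a constant $C_q\ge1$ depending only on $q$.

By (2.12), *no* optimal solution is sparsest when $C_qp^*\le p<1$. If $s$ and $R$ are fixed and $\varepsilon\to0$, the root of $\gamma^p=ps\ln R$ is asymptotic to the right side of (2.11), so the leading constant there is exact. Finally, (2.12) applies to any fixed $p$ once $\varepsilon$ is small. Thus $s+1$ cannot be replaced by $s$ in Theorem 2.1(ii).

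The second example shows that Theorem 2.1(ii) has no counterpart for $q=\infty$.

**Example 2.2.** Let $q=\infty$, $m\ge2$, $A=[\,I_m\ \ \frac12\mathbf 1\,]$, $\sigma=1$ and $b_j=1+\delta^j$, where $0<\delta<1$. Then $s=1$, $a/\mu\le m$ and $\|b\|_\infty/(\sigma-d)\le2$.

Fix $0<p<1$. A feasible point $(u,2t)$ has objective value at least
$$f(t)=|2t|^p+\sum_{j=1}^m\max\{\delta^j-t,0\}^p .$$
The function $f$ is strictly decreasing for $t\le0$, strictly increasing for $t\ge\delta$, and concave between consecutive points of $0,\delta^m,\dots,\delta$. As $\delta\to0$,
$$f(\delta^k)-f(0)=(2^p-1+o(1))\,\delta^{kp},\qquad k=1,\dots,m .$$
For small $\delta$, the unique optimal solution is therefore $(\delta,\delta^2,\dots,\delta^m,0)$. It has $m$ nonzero entries, although $s=1$.

## 3. Structure of the solution set of problem (1.1)

We now turn to finiteness and to the dependence on $p$. The case $\sigma=d$ is allowed again. The two lemmas below take the place of the extreme point argument of [13]. They are proved in Appendices A and B.

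**Lemma 3.1.** *Let $Q\in\mathbb R^{k\times k}$ be symmetric positive definite, let $c\in\mathbb R^k$, let $\ell$ be an affine function, and let $0<p<1$. Then every solution in $(0,\infty)^k$ of*
$$[Qx-c]_i=\ell(x)\,x_i^{p-1},\qquad i=1,\dots,k,$$
*is isolated.*

**Lemma 3.2.** *Let $x_1,\dots,x_k,y_1,\dots,y_l$ be positive analytic functions on $(-1,1)$ such that, for all $i$ and $j$,*
$$y_j\in\mathbb R(x_1,\dots,x_k),\qquad x_i^p\in\mathbb R(x_1,\dots,x_k,y_1^q,\dots,y_l^q).$$
*If $p$ is transcendental over $\mathbb Q(q)$, then every $x_i$ is constant.*

Lemma 3.2 follows from (F4) by a dimension count in the spirit of Bays, Kirby and Wilkie [3]. Ax's theorem has also been used to exclude curves of critical points of Gaussian mixtures; see Okuno [11], who credits that approach to Wang.

**Proposition 3.1.** *(i) If $q=2$, then $\mathrm{SOL}(p)$ is finite for every $0<p<1$.*

*(ii) For all $m$, $n$ and $1<q<\infty$, there is a finite set $E$ of numbers algebraic over $\mathbb Q(q)$ such that $\mathrm{SOL}(p)$ is finite for all $p\in(0,1)\setminus E$ and all data $(A,b,\sigma)$ of size $m\times n$.*

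**Proof.** Suppose that $\mathrm{SOL}(p)$ is infinite. By (F3), it contains a nonconstant analytic curve $x(t)$, $|t|<1$, along which the sign vectors of $x$ and of $y:=Ax-b$ are constant. After deleting columns and changing their signs, we may assume that all entries of $x(t)$ are positive. Then $A$ has full column rank by (F1).

Let $\nu>0$ be the optimal value, and let $g=\nabla\varphi(x)$, that is,
$$g_i=\sum_{j:\,y_j\ne0}A_{ji}\,|y_j|^q/y_j .$$
There is more than one feasible point, so (2.1) holds at each $t$ with $\theta\ne0$. Taking the inner product with $x$ gives $\langle g,x\rangle=\theta\nu$. Hence, along the curve,
$$\nu g_i=\langle g,x\rangle\,x_i^{p-1}\quad\text{for all }i,\qquad\langle g,x\rangle\ne0.\tag{3.1}$$

*Statement (i).* For $q=2$ we have $g=Qx-c$, where $Q=A^\top A$ and $c=A^\top b$. The identity $\|Ax-b\|_2^2=\sigma^2$ gives
$$\langle g,x\rangle=\langle c,x\rangle+\sigma^2-\|b\|_2^2,$$
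which is affine in $x$. Thus (3.1) contradicts Lemma 3.1.

*Statement (ii).* By (3.1), $x_i^p=\nu x_ig_i/\langle g,x\rangle$. Applying Lemma 3.2 to the $x_i$ and the nonzero $|y_j|$, we see that $p$ is algebraic over $\mathbb Q(q)$.

Let $E$ be the set of $p\in(0,1)$ for which some instance of size $m\times n$ has infinitely many solutions. We have shown that $E$ is countable. Since $\mathrm{SOL}(p)$ is compact, it is infinite exactly when it has a nonisolated point, and this is a first-order condition. So $E$ is definable, and hence finite by (F3). $\square$

The exceptional set cannot be dropped, even for $n=2$.

**Example 3.1.** Let $p=\frac12$, $q=3$, $\sigma=2^{1/3}$,
$$A=\begin{bmatrix}1&3&2&2\\3&1&2&2\end{bmatrix}^\top,\qquad b=(2,2,1,1)^\top .$$
With $T=2x_1+2x_2-1$ and $D=x_1-x_2$, we have
$$\|Ax-b\|_3^3=|1-T+D|^3+|1-T-D|^3+2|T|^3\ge2+6(1-T)(D^2-T),$$
and equality holds when $T\ge0$ and $|D|\le1-T$.

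A feasible point has $T\le1$, with $D=0$ if $T=1$. It therefore satisfies $D^2\le T$, which is the same as $(1-x_1-x_2)^2\le4x_1x_2$. This implies $\sqrt{|x_1|}+\sqrt{|x_2|}\ge1$.

For $\frac14\le t\le\frac34$, the point $(t^2,(1-t)^2)$ has $|D|\le\frac12$ and $T=D^2$. It is thus feasible, and its objective value is $1$. Hence $\mathrm{SOL}(\frac12)$ contains an arc.

Our second main result is the extension of [13, Theorem 2.2] to all $q$. For $x\in\mathrm{SOL}(0)$, put $\Pi(x):=\prod_{i\in\mathrm{supp}(x)}|x_i|$.

**Theorem 3.1.** *Let $1<q<\infty$. There exist $\bar p\in(0,1)$ and finitely many continuous maps $x^1,\dots,x^N:[0,\bar p]\to\mathrm{SOL}(0)$, analytic on $(0,\bar p]$, with the following properties.*

*(i) Each $x^j$ has a constant sign vector. For $0<p\le\bar p$, the points $x^j(p)$ are distinct and*
$$\mathrm{SOL}(p)=\{x^1(p),\dots,x^N(p)\}.$$

*(ii) Each $x^j(0)$ minimizes $\Pi$ over $\mathrm{SOL}(0)$.*

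*(iii) A map $x^j$ with support $J$ is constant if and only if $d_J=\sigma$ or all nonzero entries of $x^j(0)$ have the same absolute value. The set $\mathrm{SOL}(p)$ is independent of $p$ for all small $p>0$ if and only if every $x^j$ is constant.*

**Proof.** *Statement (i).* For small $p>0$ we have $\mathrm{SOL}(p)\subseteq\mathrm{SOL}(0)$. This follows from Theorem 2.1 if $\sigma>d$, and from the reduction after Lemma 2.1 if $\sigma=d$. By Proposition 3.1, we can thus choose $p_1\in(0,1)$ such that $\mathrm{SOL}(p)$ is a finite subset of $\mathrm{SOL}(0)$ for $0<p<p_1$.

The set $S=\{(p,x):0<p<p_1,\ x\in\mathrm{SOL}(p)\}$ is definable. Take an analytic cell decomposition compatible with $S$, with $p$ as first coordinate. The induced partition of $(0,p_1)$ begins with an interval $(0,p_2)$. Since the fibers of $S$ are finite, its cells over this interval are disjoint graphs of analytic definable maps $x^1,\dots,x^N$. Fix $\bar p\in(0,p_2)$.

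By (F1), $\mathrm{SOL}(0)$ is a finite union of compact sets, one for each optimal support. So each $x^j$ has a limit $x^j(0)\in\mathrm{SOL}(0)$ by (F3). All points of $\mathrm{SOL}(0)$ have exactly $s$ nonzero entries, so the sign vector is locally constant on $\mathrm{SOL}(0)$. It is therefore constant along each $x^j$.

*Statement (ii).* We compare first-order terms in $p$, as in [13, Lemma 2.4]. Let $J$ be the support of $x^j$, and let $y\in\mathrm{SOL}(0)$. Both supports have size $s$, so optimality gives
$$\sum_{i\in J}\frac{|x_i^j(p)|^p-1}p\le\sum_{i\in\mathrm{supp}(y)}\frac{|y_i|^p-1}p .$$
Letting $p\to0$, we obtain $\ln\Pi(x^j(0))\le\ln\Pi(y)$.

*Statement (iii).* If $d_J=\sigma$, then $x^j$ is constant by Lemma 2.1. Suppose instead that all nonzero entries of $x^j(0)$ have absolute value $\alpha$. By the arithmetic-geometric mean inequality and (ii),
$$\|x^j(p)\|_p^p\ge s\,\Pi(x^j(p))^{p/s}\ge s\alpha^p=\|x^j(0)\|_p^p .$$
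Optimality forces equality throughout. Thus all nonzero entries of $x^j(p)$ have absolute value $\alpha$, and $x^j(p)=x^j(0)$ because the signs agree.

Conversely, suppose that $x^j\equiv x$ and $d_J<\sigma$. Then (2.1) holds with $\theta\neq0$ for every $p\in(0,\bar p]$, and its left side does not depend on $p$. So $|x_i/x_k|^{p-1}$ is independent of $p$ for all $i,k\in J$, which means that $|x_i|=|x_k|$.

Finally, if $\mathrm{SOL}(p)$ is a fixed set for small $p$, then each $x^j$ takes finitely many values near $0$. It is then constant, by continuity and analyticity. The converse follows from (i). $\square$

**Remark 3.1 (Comments on Theorem 3.1).** Moving branches occur for every $1<q<\infty$. Take $A=I_2$, $b=(2,5)^\top$ and $\sigma=1$. Then $d=0$, and every feasible point satisfies $1\le x_1\le3<4\le x_2$. By Theorem 3.1(iii), no branch is constant. The second assertion of [13, Theorem 2.2] therefore holds verbatim for all data only when $q\in\{1,\infty\}$. For the other $q$, it is the number of solutions and their signed supports that always stabilize.

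## 4. Concluding remarks

We have extended the main theorem of [13] from $q\in\{1,\infty\}$ to all $q$. Theorem 2.1 gives a sharp explicit range of $p$ in which all solutions are sparsest, and a range independent of the margin $\gamma$ in which they have at most one extra entry. Proposition 3.1 settles the finiteness question for $q=2$, and Theorem 3.1 describes the whole solution set for small $p$. Two questions remain. Our proof gives no explicit value of $\bar p$, and we have not determined the exceptional set $E$ for $q\ne2$.

## Appendix A. Proof of Lemma 3.1

We pass to complex variables and allow arbitrary phases in the powers $x_i^{p-1}$. Products and exponentials of vectors are taken entrywise. Let
$$\mathcal M=\{(x,u)\in\mathbb C^k\times\mathbb C^k:\ x_i\ne0,\ |u_i|=|x_i|^{p-1}\text{ for all }i\}.$$
For $(x,u)\in\mathcal M$, define an entire map from $\mathbb C^k$ to $\mathbb C^k$ by
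$$G_{x,u}(z)=Q(xe^z)-c-\ell(xe^z)\,ue^{(p-1)z}.$$
Let $\mathcal Z$ be the set of $(x,u)\in\mathcal M$ for which $0$ is a nonisolated zero of $G_{x,u}$. A nonisolated positive solution $x$ gives the point $(x,x^{p-1})\in\mathcal Z$. We suppose that $\mathcal Z\ne\emptyset$ and derive a contradiction.

We use two standard facts [5]. A compact analytic subset of an open subset of $\mathbb C^k$ is finite. Through every nonisolated point of an analytic set passes a nonconstant holomorphic disc contained in the set.

First, $x$ is bounded on $\mathcal Z$. Indeed, multiplying $Qx-c=\ell(x)u$ by the conjugate transpose of $x$ gives
$$\lambda_{\min}(Q)\|x\|_2^2\le\|c\|_2\|x\|_2+k\,|\ell(x)|\,\|x\|_2^p .$$
The right side is $O(\|x\|_2^{1+p})$ as $\|x\|_2\to\infty$, and $1+p<2$.

Second, $\mathcal Z$ is closed in $\mathcal M$. If $(x,u)\in\mathcal M\setminus\mathcal Z$, then $G_{x,u}$ has no zero on some small sphere centered at $0$. The same holds for all nearby parameters. For these parameters, the zeros inside the sphere form a compact analytic set, which is finite. So these parameters are not in $\mathcal Z$ either.

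Now put $H(x)=x_1\cdots x_k\,(1,x_1,\dots,x_k)\in\mathbb C^{k+1}$. The supremum of $\|H(x)\|_2$ over $\mathcal Z$ is finite and positive. Along a maximizing sequence, $x$ is bounded and $|x_1\cdots x_k|$ stays away from zero. Hence each $|x_i|$ stays away from zero, and the sequence lies in a compact subset of $\mathcal M$. The supremum is therefore attained at some $(x,u)\in\mathcal Z$.

Take a nonconstant holomorphic disc $z(\zeta)$ in the zero set of $G_{x,u}$, with $z(0)=0$. Put $x(\zeta)=xe^{z(\zeta)}$ and $u(\zeta)=ue^{(p-1)z(\zeta)}$. Then $(x(\zeta),u(\zeta))\in\mathcal M$ and
$$G_{x(\zeta),u(\zeta)}(w)=G_{x,u}(z(\zeta)+w).$$
Every $z(\zeta)$ is a nonisolated zero of $G_{x,u}$, so $(x(\zeta),u(\zeta))\in\mathcal Z$.

The subharmonic function $\|H(x(\zeta))\|_2^2$ thus attains its maximum at $\zeta=0$ and is constant. Its Laplacian is $4\|\frac{d}{d\zeta}H(x(\zeta))\|_2^2$, so $H(x(\zeta))$ is constant. Dividing by its first entry shows that $x(\zeta)$ is constant. Then $z(\zeta)$ is constant, a contradiction. $\square$

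## Appendix B. Proof of Lemma 3.2

Let $\xi_i=\ln(x_i/x_i(0))$ and $\eta_j=\ln(y_j/y_j(0))$, and suppose that some $\xi_i$ is not identically zero. Define the $\mathbb Q$-vector spaces
$$V_0=\mathrm{span}_{\mathbb Q}\{\xi_i\},\quad V_1=V_0+\mathrm{span}_{\mathbb Q}\{\eta_j\},\quad V_2=V_1+qV_1,\quad V_3=V_2+pV_0 .$$
For $0\le i\le3$, let $n_i=\dim_{\mathbb Q}V_i$ and $F_i=\mathbb R(e^f:f\in V_i)$.

The field $F_0$ has transcendence degree at most $n_0$ over $\mathbb R$, and $F_2$ has transcendence degree at most $n_2-n_1$ over $F_1$. By hypothesis, $e^{\eta_j}\in F_0$ and $e^{p\xi_i}\in F_2$. Hence the extensions $F_1/F_0$ and $F_3/F_2$ are algebraic.

Let $D$ be the dimension of the real span of $V_3$. Adjoining the elements of $V_3$ to $F_3$ raises the transcendence degree by at most $D$. Applying (F4) to a $\mathbb Q$-basis of $V_3$ gives $n_3+1\le D+n_0+n_2-n_1$. Thus
$$D>(n_1-n_0)+(n_3-n_2).\tag{B.1}$$

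Choose $\mathbb Q$-linear complements $U$ of $V_0$ in $V_1$ and $U'$ of $V_2$ in $V_3$. Let $Y$ be the real span of $U\cup U'$. Then
$$\dim_{\mathbb R}Y\le(n_1-n_0)+(n_3-n_2),\qquad V_3\subseteq V_0+qV_0+Y.$$
Since $p\xi_i\in V_3$, there is a $k\times k$ matrix $B$ over $\mathbb Q(q)$ such that
$$p\xi_i-\sum_{j=1}^kB_{ij}\xi_j\in Y,\qquad i=1,\dots,k .$$
As $p$ is transcendental over $\mathbb Q(q)$, the real matrix $pI-B$ is invertible. Hence every $\xi_i$ lies in $Y$, and so $V_3\subseteq Y$. This gives $D\le\dim_{\mathbb R}Y$, which contradicts (B.1). $\square$

## References

[1] J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93 (1971), 252–268.

[2] K. Ball, E. A. Carlen, E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115 (1994), 463–482.

[3] M. Bays, J. Kirby, A. J. Wilkie. A Schanuel property for exponentially transcendental powers. *Bull. London Math. Soc.* 42 (2010), 917–922.

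[4] X. Chen, F. Xu, Y. Ye. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. *SIAM J. Sci. Comput.* 32 (2010), 2832–2852.

[5] E. M. Chirka. *Complex Analytic Sets.* Kluwer, 1989.

[6] J. A. Clarkson. Uniformly convex spaces. *Trans. Amer. Math. Soc.* 40 (1936), 396–414.

[7] L. van den Dries, C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.* 85 (1994), 19–56.

[8] S. Foucart, M.-J. Lai. Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$. *Appl. Comput. Harmon. Anal.* 26 (2009), 395–407.

[9] G. M. Fung, O. L. Mangasarian. Equivalence of minimal $\ell_0$- and $\ell_p$-norm solutions of linear equalities, inequalities and linear programs for sufficiently small $p$. *J. Optim. Theory Appl.* 151 (2011), 1–10.

[10] Y. Liu, S. Bi, S. Pan. Equivalent Lipschitz surrogates for zero-norm and rank optimization problems. *J. Global Optim.* 72 (2018), 679–704.

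[11] A. Okuno. Unconditional finiteness of the number of critical points of Gaussian mixture densities. arXiv:2608.30334, 2026.

[12] J. Peng, S. Yue, H. Li. NP/CLP equivalence: a phenomenon hidden among sparsity models for information processing. arXiv:1501.02018, 2015.

[13] L. Yang, X. Chen, S. Xiang. Sparse solutions of a class of constrained optimization problems. arXiv:1907.00880, 2019.

[14] G. You, Z.-H. Huang, Y. Wang. The sparsest solution of the union of finite polytopes via its nonconvex relaxation. *Math. Methods Oper. Res.* 89 (2019), 485–507.
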